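# A Short Proof of Single-Pass Differentially Private Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upadhyay (2014) stated that one pass over an $n\times d$ matrix and $O(k(n+d))$ words suffice to publish an $(\varepsilon,\delta)$-differentially private rank-$k$ approximation with additive error $O(\sqrt{nk\ln(2/\delta)}/\varepsilon)$, in both the Frobenius and the spectral norm. We give a short proof. We sketch the matrix as one long vector, add Gaussian noise, and decode by truncated singular value decompositions. The analysis uses Bernstein's inequality, a net, and the Eckart–Young theorem. It loses no logarithmic factor, allows any multiplicative error $1+\alpha$ in $O(k(n+d)/\alpha)$ words, and improves the spectral additive error by a factor $\sqrt k$.

## 1 Introduction

A table of $n$ individuals and $d$ attributes can often be summarised by a matrix of small rank. If the table is large, the summary has to be computed in one pass and in little memory. If it is sensitive, the summary must also reveal little about any one record. The main theorem of Upadhyay [U14, Theorem 4.1] says that these requirements can be met together.

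**Motivation of this work.** The argument of [U14] pads the input with a multiple of the identity and applies one secret Gaussian matrix twice. It then needs a Wishart density computation and a perturbation analysis of random projectors. Its privacy claim for the reused matrix is false (see Section 5). A later proof [U18] combines three sketches and two privacy arguments, treats only the Frobenius norm, and loses logarithmic factors. We want one elementary argument that gives both norms without these losses.

**Privacy model used in this paper.** As in [U14], matrices $A,A'$ are *neighbouring* if $A-A'$ has rank one and norm at most $1$.

**Definition 1.1.** A mechanism $\mathfrak M$ is *$(\varepsilon,\delta)$-differentially private* if $\Pr[\mathfrak M(A)\in S]\le e^\varepsilon\Pr[\mathfrak M(A')\in S]+\delta$ for all neighbouring $A,A'$ and all events $S$.

We work in the usual range $0<\varepsilon\le1$, $0<\delta\le1/2$.

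### 1.1 Problem Statement and our Results

Let $1\le k\le d\le n$ and $N=n+d$. Entries are fixed-point numbers of $O(\kappa)$ bits, where $\kappa=\log(2nd)$. Write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $A$, and $T=(\sum_{j>k}\sigma_j^2)^{1/2}$.

**Problem 1.** Read $A$ once and privately publish a matrix $\bar A$ of rank at most $k$ that is close to $A$.

**Theorem (Informal).** Problem 1 can be solved in $O(kN\alpha^{-1}\kappa)$ bits with Frobenius error $(1+\alpha)T+O(\sqrt{kN\ln(2/\delta)}/\varepsilon)$ and spectral error $\sigma_{k+1}+\sqrt{\alpha/k}\,T+O(\sqrt{N\ln(2/\delta)}/\varepsilon)$.

**Comparison and tightness.** The bounds in [U14] involve an oversampling parameter $p$, which that paper sets to $k+1$. With $c_p=(1+k/(p-1))^{1/2}$, they are

$$\|A-\bar A\|_F\le c_pT+\frac{2k}{\varepsilon}\sqrt{\frac{N\ln(k/\delta)}{p}},\qquad 
\|A-\bar A\|_2\le c_p\sigma_{k+1}+\frac{e\sqrt{k+p}}{p}T+\frac{2\sqrt{kN\ln(k/\delta)}}{\varepsilon}. \tag{1}$$

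Given $p\ge2$, take $\alpha=\min\{1,c_p-1\}\le k/p$. Our terms in $T$ and $\sigma_{k+1}$ are then at most those in (1). Our additive terms are at most an absolute constant times those in (1). This holds for every $p$ in the spectral norm and for $p=O(k)$ in the Frobenius norm. Some restriction on $p$ is necessary, because the first bound in (1) is false for large $p$ (Section 4.1).

We do not recover the numerical factor $2$ in (1). The mechanism of [U14] has an unspecified constant in its padding level, and that paper's introduction and Table 1 state the additive error in $O(\cdot)$ form. We prove it in that form.

### 1.2 Our Techniques

**Sketching the whole matrix.** Earlier mechanisms store products $A\Omega$, where $\Omega$ has about $k$ columns. A rank-one change meets only about $k$ independent random variables. Controlling its effect with probability $1-\delta$ therefore costs extra width or extra noise when $k\ll\ln(1/\delta)$. We spend the same memory on about $kN$ random signed sums of all the entries. Such a sketch nearly preserves inner products between all matrices of rank at most $2k$. This one property bounds the sensitivity and makes the decoder contract.

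**One step with a fresh sketch.** The decoder finds a constant-factor approximation. One more step, using an independent sketch, produces $A+H$ with $H$ small in spectral norm. Truncating $A+H$ gives both error bounds. The proof needs no padding, no density computation and no pseudo-inverse of a random matrix. The price is update time, since every entry touches every counter.

**Related Works.** The closest results are [U14, U18], the two-pass mechanism of Hardt and Roth [HR12], and the spectral-norm preprint [U16], whose private algorithms use space quadratic in $k$.

Our ingredients come from earlier work. Adding noise to a compressed-sensing sketch and then decoding is the compressive mechanism of Li et al. [LZWY11]. Chen, Narayanan Sridharan and Steurer [CNS26] use sketching and matrix restricted isometries for pure privacy in other problems. The restricted isometry argument is from [RFP10, CP11], and the iteration is singular value projection [JMD10, GM11]. The last step is the de-biasing step of matrix regression [CK15, X19]. Sign sketches with limited independence go back to [AMS99, CW09]. Treating the singular values near $\sigma_k$ separately is a device used in [DWS17, RW20]. Our contribution is to combine these into a short proof of the streaming theorem.

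## 2 Notations and Basic Preliminaries

We identify $n\times d$ matrices with vectors in $\mathbb R^{nd}$, so that $\langle M,M'\rangle=\operatorname{Tr}(M^{\mathsf T}M')$. The rank-$k$ truncated SVD of $Y$ is $[Y]_k$. We fix an SVD of $A$ and put $A_k=[A]_k$ and $R=A-A_k$, so $\|R\|_F=T$.

**Linear Algebra.** By the Eckart–Young theorem, $\|Y-[Y]_k\|_F\le\|Y-A_k\|_F$. Expanding the squares gives

$$\|D\|_F^2\le2\langle Y-A_k,D\rangle\qquad\text{for }D=[Y]_k-A_k. \tag{2}$$

We also use

$$\langle M,D\rangle\le\sqrt{2k}\,\|M\|_2\|D\|_F\qquad\text{if }\operatorname{rank}D\le2k. \tag{3}$$

**Lemma 2.1.** Let $\mathcal R$ be the set of $a\times b$ matrices of rank at most $r$ and Frobenius norm $1$. There is a set $\mathcal N\subset\mathcal R$ of size at most $e^{6r(a+b)}$ such that $\sup_{\mathcal R}f\le2\max_{\mathcal N}f$ for every seminorm $f$.

*Proof.* By the volume bound of [CP11, Lemma 3.1], $\mathcal R$ contains a $1/4$-net $\mathcal N$ of size at most $36^{(a+b+1)r}$. An element of $\mathcal R$ differs from a net point by a matrix of rank at most $2r$ and norm at most $1/4$. Split the SVD of this difference into two parts of rank at most $r$. This gives $\sup_{\mathcal R}f\le\max_{\mathcal N}f+\frac12\sup_{\mathcal R}f$. ∎

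**Random Sign Matrices.** For a linear map $\Phi$ on $\mathbb R^{nd}$, define
$$\Delta(M,M')=\langle\Phi M,\Phi M'\rangle-\langle M,M'\rangle.$$

**Lemma 2.2.** Let $\Phi$ have $m$ rows, with $4m$-wise independent entries uniform in $\{\pm m^{-1/2}\}$. There is an absolute constant $C$ such that, for fixed $M,M'$ and $1\le t\le m$,
$$\Pr\Big[|\Delta(M,M')|>C\sqrt{t/m}\,\|M\|_F\|M'\|_F\Big]\le e^{-t}.$$

*Proof.* Normalise $M,M'$ and choose an even integer $q\in[t,2t]$. The polynomial $\Delta^q$ has degree at most $4m$ in the signs, so its mean is the same as under full independence. In that case $m\Delta$ is a sum of $m$ independent centred products of two sub-Gaussian variables. Bernstein's inequality [V18, Theorem 2.8.1] bounds its tail at $x$ by $2\exp(-c\min\{x^2/m,x\})$. Hence its $L^q$ norm is $O(\sqrt{qm}+q)=O(\sqrt{tm})$. Apply Markov's inequality to $\Delta^q$. ∎

**Differential Privacy.** We use three basic facts [DR14]. Post-processing preserves privacy. Privacy parameters add under composition. Finally, suppose that $\varepsilon<1$ and $\|f(A)-f(A')\|_2\le\Lambda$ for all neighbours. Then adding independent $\mathcal N(0,s^2)$ noise to each coordinate of $f(A)$ is $(\varepsilon,\delta)$-private if $s>\Lambda\sqrt{2\ln(1.25/\delta)}/\varepsilon$.

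## 3 Differentially Private Sketch Generation

Fix $\alpha\in(0,1]$ and a large absolute constant $C_0$. Put
$$m=\lceil C_0kN/\alpha\rceil,\qquad\gamma=kN/m\le\alpha/C_0 .$$

> **Figure 1: Sketch$(\varepsilon,\delta)$**
>
> **Initialization.** If $m<nd$, draw $\Phi$ as in Lemma 2.2. Otherwise let $\Phi$ be the identity.
>
> **Test (only if $\delta<2e^{-6kN}$).** Check that $\|\Phi(uv^{\mathsf T})\|_2\le2\|u\|_2\|v\|_2$ for all integer vectors $u,v$ with entries in $[-8n,8n]$. If this fails, replace $\Phi$ by $0$.
>
> **Update.** Maintain $\Phi A$ as the entries of $A$ arrive.
>
> **Release.** Output $\Phi$ and $y=\Phi A+z$, where $z\sim\mathcal N(0,s^2I)$ and $s=5\sqrt{\ln(3/\delta)}/\varepsilon$.

Let $\eta=m^{-1/2}$ if $m<nd$, and $\eta=0$ otherwise. In both cases Lemma 2.2 holds with $\eta\sqrt t$ in place of $\sqrt{t/m}$. Since $m<nd$ implies $\eta N\ge1$, we also have
$$\eta k\le\eta^2kN\le\gamma. \tag{4}$$

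Call the drawn map $\Phi$ *good* if $|\Delta(D,D')|\le\frac14\|D\|_F\|D'\|_F$ for all $D,D'$ of rank at most $2k$. From the release and a guess $X$ for $A$, anyone can form the corrected guess
$$\mathcal B(X)=X+\Phi^{\mathsf T}(y-\Phi X)=A+(\Phi^{\mathsf T}\Phi-I)(A-X)+\Phi^{\mathsf T}z. \tag{5}$$

**Theorem 3.1.** (i) For $\varepsilon<1$, Sketch$(\varepsilon,\delta)$ is $(\varepsilon,\delta)$-differentially private.

(ii) Fix $X$, and fix orthogonal projections $P$ on $\mathbb R^n$ and $Q$ on $\mathbb R^d$ of ranks $a,b\ge1$. With probability at least $1-1/500$, the map $\Phi$ is good and
$$\|P(\mathcal B(X)-A)Q\|_2\le C_1\big(\eta\|A-X\|_F+s\big)\sqrt{a+b}.$$
Here $C_1$ is an absolute constant that does not depend on $C_0$.

*Proof.* Apply Lemma 2.2 with $t=30kN$ to all pairs from the net for rank $2k$. There are at most $e^{24kN}$ pairs. So, except with probability $e^{-6kN}$, every pair has $|\Delta|\le C\sqrt{30\gamma}\le1/16$. Lemma 2.1, applied in each argument, then shows that $\Phi$ is good. A good map satisfies $\|\Phi D\|_2^2\le\frac54\|D\|_F^2$ for rank-one $D$, so it passes the test.

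(i) Let $\Lambda$ be the maximum of $\|\Phi D\|_2$ over unit rank-one $D$. For any fixed $\Phi$ with $\Lambda\le3$, the release is $(\varepsilon,\delta/2)$-private. As $\Phi$ does not depend on the data, it suffices to show that $\Pr[\Lambda>3]\le\delta/2$. If $\delta\ge2e^{-6kN}$, we have just done so.

Otherwise the test is run. Every unit vector $x$ is within $1/8$ of a normalised test vector, obtained by rounding $8nx$. Replacing the two factors of $D$ one at a time shows that a map passing the test has $\Lambda\le2+\Lambda/4$. Thus $\Lambda<3$ always.

(ii) Put $H=\mathcal B(X)-A$. Then $\|PHQ\|_2$ is the supremum of $|\langle H,D\rangle|$ over unit rank-one matrices with $D=PDQ$. By Lemma 2.1, we lose a factor $2$ by restricting to $e^{6(a+b)}$ of them. For each of these, (5) gives
$$\langle H,D\rangle=\Delta(A-X,D)+\langle z,\Phi D\rangle.$$
Take $t=10(a+b)\le m$. The first term is at most $C\eta\sqrt t\,\|A-X\|_F$ in absolute value, except with probability $e^{-t}$. Given a good $\Phi$, the second term is a centred Gaussian of variance at most $2s^2$. It is therefore at most $2s\sqrt t$ in absolute value, except with probability $2e^{-t}$. The total failure probability is at most $3e^{-4(a+b)}+e^{-6kN}<1/500$. ∎

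## 4 Low Rank Approximation

Choose $J=O(\kappa)$ so that $\|A\|_F\le2^J$ for every admissible input.

> **Figure 2: The mechanism for rank-$k$ approximation**
>
> **Sketching.** In one pass, run two independent copies of Sketch$(\varepsilon/2,\delta/2)$. Let $\mathcal B_1,\mathcal B_2$ be their maps (5).
>
> **Coarse estimate.** Set $X_0=0$ and $X_{j+1}=[\mathcal B_1(X_j)]_k$ for $0\le j<J$.
>
> **Final step.** Publish $\bar A=[\mathcal B_2(X_J)]_k$ in factored form.

**Theorem 4.1.** For every $\alpha\in(0,1]$, the mechanism in Figure 2 makes one pass, uses $O(k(n+d)\alpha^{-1}\kappa)$ bits, and is $(\varepsilon,\delta)$-differentially private. With probability at least $0.99$,

$$\text{(i)}\quad\|A-\bar A\|_F\le(1+\alpha)T+O\Big(\frac{\sqrt{k(n+d)\ln(2/\delta)}}{\varepsilon}\Big),$$

$$\text{(ii)}\quad\|A-\bar A\|_2\le\sigma_{k+1}+\sqrt{\frac\alpha k}\;T+O\Big(\frac{\sqrt{(n+d)\ln(2/\delta)}}{\varepsilon}\Big).$$

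*Proof.* Privacy follows from Theorem 3.1(i), composition and post-processing.

Each sketch has at most $m$ counters. Up to a common scale, each counter is a signed sum of entries of $A$ and takes $O(\kappa)$ bits. When $m<nd$, the signs come from a random polynomial of degree less than $4m$ over a binary field of size $\Theta(mnd)$. Storing it takes $O(m\kappa)$ bits. Remark 1 checks that decoding fits in the same space.

For the error bounds, let $s$ be the noise level of the two sketches and put $\tau=s\sqrt{kN}\ge1$. The implied constants below do not depend on $C_0$. We invoke Theorem 3.1(ii) three times, so the failure probability is below $0.01$.

**The coarse estimate.** Let $H_1=\mathcal B_1(A_k)-A$. By Theorem 3.1(ii) with identity projections, and by (4), the first map $\Phi$ is good and $\sqrt k\|H_1\|_2=O(T+\tau)$. Put $D_j=X_j-A_k$. By (5),
$$\mathcal B_1(X_j)-A_k=(I-\Phi^{\mathsf T}\Phi)D_j+R+H_1 .$$
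Insert this in (2). Bound the three terms by goodness, Cauchy–Schwarz and (3) respectively:
$$\|D_{j+1}\|_F\le\tfrac12\|D_j\|_F+2T+2\sqrt{2k}\,\|H_1\|_2 .$$
Since $\|D_0\|_F\le2^J$, we get $\|A-X_J\|_F=O(T+\tau)$.

Now condition on the first sketch and write $\mathcal B_2(X_J)=A+H$. Theorem 3.1(ii) gives
$$h:=\|H\|_2\le\nu\sqrt N,\qquad\text{where }\ \nu:=C_1\big(\eta\|A-X_J\|_F+s\big)=O(\eta T+s). \tag{6}$$
The last estimate uses $\eta\tau\le s$. By (4), it follows that $\sqrt k\,h=O(\sqrt\gamma\,T+\tau)$.

**Error bound for Spectral norm.** By Weyl's inequality,
$$\|A-\bar A\|_2\le h+\sigma_{k+1}(A+H)\le\sigma_{k+1}+2h .$$
This proves (ii) when $C_0$ is large.

**Error bound for Frobenius norm.** Put $D=\bar A-A_k$. By (2),
$$0\le\xi:=\|A-\bar A\|_F^2-T^2=\|D\|_F^2-2\langle R,D\rangle\le2\langle H,D\rangle. \tag{7}$$
Apply (3) and $\|D\|_F\le\|A-\bar A\|_F+T$, and factor the difference of squares:
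$$\|A-\bar A\|_F\le T+2\sqrt{2k}\,h=(1+O(\sqrt\gamma))T+O(\tau).$$
For constant $\alpha$, which includes the choice $p=k+1$ of [U14], this finishes the proof.

**Small $\alpha$.** It remains to improve $\sqrt\gamma$ to $\gamma$. Let $r\ge k$ be the number of indices $j\le d$ with $\sigma_j\ge\sigma_k/2$, so that $(r-k)\sigma_k^2\le4T^2$. Let $P,Q$ project onto the first $r$ left and right singular vectors of $A$. Our third use of Theorem 3.1(ii) gives
$$h_0:=\|PHQ\|_2\le\min\{h,\nu\sqrt{2r}\}.$$
Split $D$ into the orthogonal parts $D'=PDQ$ and $D''=\bar A-P\bar AQ$. Both have rank at most $2k$.

To bound $D''$, let $L=A-PAQ$. Since $\langle R,D''\rangle=\langle L,D\rangle$,
$$\xi=\big(\|A-P\bar AQ\|_F^2-T^2\big)+\|D''\|_F^2-2\langle L,D\rangle .$$
The bracket is nonnegative by Eckart–Young. Adding $L$ to $A$ only doubles the singular values below $\sigma_k/2$, so $A_k$ is also a best rank-$k$ approximation of $A+L$. Comparing it with $\bar A$ gives $2\langle L,D\rangle\le\xi$. Hence $\|D''\|_F^2\le2\xi$.

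To bound $D'$, let $\rho=\min\{T,\sqrt{2k}\,\sigma_k\}$. Then $\langle R,D\rangle\le\rho\|D\|_F$, so the identity in (7) gives $\|D'\|_F\le\|D\|_F\le\sqrt\xi+2\rho$. Moreover,
$$r\rho^2\le kT^2+2k(r-k)\sigma_k^2\le9kT^2 .$$

Now apply (3) to each part in (7):
$$\xi\le2\sqrt{2k}\Big(h\sqrt{2\xi}+h_0(\sqrt\xi+2\rho)\Big)\le7\sqrt k\,h\sqrt\xi+24k\nu T .$$
With (4) and (6), this yields
$$\xi\le49kh^2+48k\nu T=O(\gamma T^2+\tau T+\tau^2).$$
Thus $\|A-\bar A\|_F\le(1+O(\gamma))T+O(\tau)$, which proves (i) when $C_0$ is large. ∎

**Remark 1 (working space and precision).** The matrix $Y=\mathcal B_i(X)$ need not be stored. Each entry can be recomputed from the seed, the factors of $X$, and the vector $y-\Phi X$.

We may assume $s\le2^J$, since otherwise the output $0$ meets both bounds. Clipping and rounding $y$ to $O(\kappa)$ bits per coordinate is post-processing. With a suitable constant, it moves $Y$ by at most $1$ in Frobenius norm, except with probability $10^{-3}$.

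Exact truncation is also unnecessary. It suffices to find $X'$ of rank at most $k$ with $\|Y-X'\|_F^2\le\|Y-[Y]_k\|_F^2+1$. Such an $X'$ exists with $O(\kappa)$-bit factors, so even exhaustive search stays within the space bound. This adds $1$ to the right side of (2). Since $\sigma_j(Y-X')\ge\sigma_{j+k}(Y)$, it also gives $\|Y-X'\|_2^2\le\sigma_{k+1}(Y)^2+1$, as observed in [G15]. All these changes are absorbed because $s\ge1$.

**Remark 2 (other forms and running time).** The subspace version in [U14, Problem 1] follows at once. If the $k$ orthonormal columns of $\Psi$ span a space containing the range of $\bar A$, then $\|A-\Psi\Psi^{\mathsf T}A\|\le\|A-\bar A\|$ in both norms. The sketches are linear, so turnstile updates are allowed. Building them takes polynomial time, and decoding takes $O(\kappa)$ truncated SVDs. The data-independent test takes exponential time, but it is run only when $\delta<4e^{-6kN}$.

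### 4.1 Tightness of Bounds

The additive term in Theorem 4.1(i) has the right order in $n$ and $k$. We recall the reconstruction argument, due in this setting to Hardt and Roth [HR12].

Take $k\ge2$, $\varepsilon=1$ and $\delta=1/20$. Fill $k-1$ columns of $A$ with $K=n(k-1)$ independent uniform bits, and set the other entries to zero. Then $T=0$. Guess each bit by rounding the corresponding entry of $\bar A$. Flipping a bit gives a neighbouring matrix, so each guess is wrong with probability at least $(1-\delta)/(1+e^\varepsilon)>1/4$.

On the other hand, at most $4\|A-\bar A\|_F^2$ guesses are wrong. If the error is at most $\zeta$ with probability $5/6$, then $K/4\le4\zeta^2+K/6$. Hence $\zeta^2\ge n(k-1)/48$.

For these privacy parameters, the first bound in (1) therefore fails once $p$ exceeds a constant multiple of $k\ln k$. For all smaller $p\ge2$, Theorem 4.1 gives that bound up to the constant in its additive term.

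## 5 Gaussian Sketches Without Added Noise

This section is not used above. It settles the two privacy claims of [U14, Theorem 3.1], on which the original argument rests. Let $\Omega$ be a secret $r\times n$ standard Gaussian matrix, common to all columns of the input.

Part (i) below goes back to Blocki et al. [BBDS12], and our calculation is of the Rényi type used in [LSS+25]. The failure in part (ii) was shown for general matrix-valued queries by Hu et al. [HDSS26].

**Theorem 5.1.** (i) The map $A\mapsto\Omega A$ is $(\varepsilon,\delta)$-private on inputs with $\sigma_d\ge w:=4\sqrt{r\ln(2/\delta)}\ln(r/\delta)/\varepsilon$.

(ii) For $d\ge2$, no lower bound on $\sigma_d$ makes $A\mapsto\Omega^{\mathsf T}\Omega A$ private.

*Proof.* (i) A neighbour $A'=A+uv^{\mathsf T}$ equals $MA$, where $M=I+uv^{\mathsf T}A^\dagger$. By post-processing, it suffices to compare $\Omega M$ with $\Omega$.

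Let $1+\mu_j$ be the eigenvalues of $M^{\mathsf T}M$. Since $w\ge3.26$, we have $\|\mu\|_2\le2/w+1/w^2\le2.31/w$ and $\mu_j\ge(1-1/w)^2-1>-0.6$. Under the law of $\Omega M$, the log-likelihood ratio is
$$\ell=\tfrac12\sum_j\big(\mu_jZ_j-r\ln(1+\mu_j)\big),$$
with independent $Z_j\sim\chi_r^2$. Put $\lambda=\ln(1/\delta)/\varepsilon\ge\ln2$, so that $\sqrt r\lambda\|\mu\|_2\le1/2$. Using $\ln(1+x)\ge x-x^2$ for $x\ge-0.6$,
$$\ln\mathbb E e^{\lambda\ell}=-\frac r2\sum_j\big(\ln(1-\lambda\mu_j)+\lambda\ln(1+\mu_j)\big)\le\frac r2(\lambda^2+\lambda)\|\mu\|_2^2\le\frac13 .$$
Thus, for every event $S$,
$$\Pr[\Omega M\in S]-e^\varepsilon\Pr[\Omega\in S]\le\mathbb E(\ell-\varepsilon)_+\le\frac{\mathbb Ee^{\lambda(\ell-\varepsilon)}}{e\lambda}\le\delta .$$

(ii) Let $A=c\binom{I_d}{0}$ with $c$ arbitrarily large, and let $A'=A+e_1e_2^{\mathsf T}$. On input $A$, the output $Y$ always has $Y_{12}=Y_{21}$. On input $A'$, we have $Y_{12}-Y_{21}=\|\Omega e_1\|_2^2>0$ almost surely. ∎
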